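# A Short Proof of the Exponential Lower Bound for Planning With Linearly-Realizable Optimal Action-Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit local planning with a generative model in Markov decision processes (MDPs) whose optimal action-value function is linear in $d$ known features. Weisz, Amortila and Szepesvári showed that, at horizon $H$, sound planning takes $\min(e^{\Omega(d)},\Omega(2^H))$ queries. We give a short, self-contained proof of their theorem, including its whole trade-off between $d$ and $H$, with explicit constants. In our hard MDPs the next state is the action just played, and one hidden action earns a bonus. Repeating that action maximizes all the expected rewards at once, so realizability follows from evaluating one constant policy. The same construction shows that discounted planning is exponentially hard even when transitions and rewards are both deterministic.

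## 1 Introduction

Linear function approximation is meant to make planning in large MDPs affordable. Suppose that a planner can simulate an MDP with horizon $H$ and knows $d$ features whose span contains the optimal action-value function $q^\star$. Then $d$ numbers determine an optimal policy, and one might expect $\mathrm{poly}(d,H)$ simulator queries to suffice. Weisz, Amortila and Szepesvári (2021) refuted this. Their main theorem states that, for $0<\eta\le\frac12-\frac{2}{\log_2(d-1)}$, every $\frac{9}{128}$-sound planner has query cost

$$
\Omega\left(\min\left\{e^{(d-1)^{2\eta}/8},\;2^{-H}d^{H(\frac12-\eta)}\right\}\right). \tag{1}
$$

Much of their proof is spent on keeping $q^\star$ exactly linear while the optimal action stays hidden. This paper asks:

> *Is there a hard MDP whose realizability can be read off from its definition?*

We give such an MDP and use it to prove (1). The state is the previous action $b$. Up to a factor that shrinks by $\lambda$ at each stage, playing $a$ earns

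$$
f(b,a)+\mathbb I\{a=a^\star\}.
$$

Here $a^\star$ is hidden, and $f$ is a known matrix with entries in $[0,1]$ and ones on its diagonal. For any such matrix it is optimal to play $a^\star$ forever. Consequently, $q^\star(b,a)$ depends on $a^\star$ only through

$$
\mathbb I\{a=a^\star\}+\lambda f(a,a^\star),
$$

which is an entry of $I+\lambda f$. It remains to choose $f$ so that this matrix has low rank, and a shifted Gram matrix of nearly orthogonal vectors does so.

### 1.1 Related work

Nearly orthogonal features entered lower bounds for reinforcement learning through the work of Du et al. (2020) on approximate realizability. From Weisz et al. (2021) we take the overall plan: exponentially many nearly orthogonal actions, one of them hidden, values that decay geometrically, and a faint Bernoulli signal at the last stage. We also use their idea of letting the inner product of two consecutive actions stand in for the unknown inner product with $a^\star$.

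The simplest earlier construction we know of is the "leaking complete graph" of Wang, Wang and Kakade (2021). From it we take the idea that the state need only record the last action. Their lower bound is for online learning. It does not give (1), since their MDPs have constant action gaps and are therefore tractable with a simulator. Foster et al. (2021) recover exponential hardness of online learning through the decision-estimation coefficient. Weisz, Szepesvári and György (2022) reduce the number of actions to a polynomial, using a more elaborate construction that gives the smaller bound $2^{\Omega(\min(d^{1/4},H^{1/2}))}$.

In the two closest constructions, the inner product of consecutive actions *multiplies* future values, and playing $a^\star$ or repeating an action ends the game. Here the inner product is only *added* to the reward, and nothing ends the game early. The table shows what this change removes.

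| | Weisz et al. (2021) | Wang et al. (2021), online only | This paper |
|---|---|---|---|
| States | repetition-free action sequences, and game-over states | last action, and a game-over state | last action |
| Transitions | depend on $a^\star$ | random, depend on $a^\star$ | deterministic, known |
| Features | recursive scale factors, bounded by induction | four cases | one formula |
| Realizability | Bellman equations in four cases | backward induction with cases | value of a constant policy |

Sections 2 and 3 set up the problem. Section 4 proves the lower bound and then treats discounted MDPs. Section 5, which the main proof does not need, sharpens the dependence on the horizon. Section 6 concludes.

## 2 Preliminaries

We write $[H]=\{1,\dots,H\}$ and use $\mathbb I\{\cdot\}$ for indicators. An MDP has a state set $\mathcal S$, a finite action set $\mathcal A$, and, for each pair $(s,a)$, a distribution of a reward $R$ and a next state $S'$. Episodes last $H$ steps and begin at a fixed state $s_1$. The set of states reachable at stage $h$ is $\mathcal S_h$. All MDPs constructed below are finite.

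For $s\in\mathcal S_h$, let $v_h^\pi(s)$ be the expected reward that policy $\pi$ collects in stages $h,\dots,H$ when started from $s$. The optimal value and action-value functions are

$$
v_h^\star(s)=\max_\pi v^\pi_h(s),\qquad q_h^\star(s,a)=\mathbb E\left[R+v_{h+1}^\star(S')\mid s,a\right],\qquad v^\star_{H+1}=0.
$$

Beyond the basic theory of MDPs (Puterman, 1994), the main proof uses one outside result, the inequality of Hoeffding (1963). If $\sigma$ is a vector of independent uniform signs and $u$ is a unit vector, then

$$
\mathbb P(|\langle\sigma,u\rangle|>t)\le 2e^{-t^2/2}\qquad\text{for all }t>0. \tag{2}
$$

## 3 Planning with features realizing $q^\star$

We use the model of Weisz et al. (2021). Let $\mathcal M_{H,d}$ be the class of pairs $(M,\varphi)$, with $M$ an MDP of horizon $H$ and $\varphi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ for $h\in[H]$, that satisfy two assumptions.

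**Assumption 1 (Realizability).** Some $\theta^\star\in\mathbb R^d$ satisfies $q_h^\star(s,a)=\langle\varphi_h(s,a),\theta^\star\rangle$ for all $h\in[H]$, $s\in\mathcal S_h$ and $a\in\mathcal A$.

**Assumption 2 (Bounded rewards).** Every reward lies in $[0,1]$ almost surely.

A planner's input consists of $\mathcal A$, the sets $\mathcal S_h$, the whole feature map, a stage, and a state of that stage. It may adaptively query any state-action pairs, and the simulator answers each query with a fresh sample of $(R,S')$. After an almost surely finite number $N$ of queries, the planner outputs an action $A$. A randomized planner is viewed as a deterministic one with an independent random seed. As the input stage and state vary, the laws of $A$ form a policy, which the planner is said to *implement*.

**Definition 3 (Soundness and query cost).** A planner $\mathcal P$ is *$\delta$-sound* if, on every member of $\mathcal M_{H,d}$, the policy $\pi$ it implements satisfies $v_h^\star(s)-v_h^\pi(s)\le\delta$ for all $h\in[H]$ and $s\in\mathcal S_h$. Its *query cost* $\mathcal C(\mathcal P,H,d)$ is the supremum of $\mathbb E[N]$ over $\mathcal M_{H,d}$ and over input stages and states.

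## 4 Lower bound

**Theorem 4.** *Let $d\ge9$, $H\ge1$ and $0<\lambda\le\frac12$. Every $\frac14$-sound planner $\mathcal P$ satisfies*

$$
\mathcal C(\mathcal P,H,d)\ge\frac1{128}\min\left\{e^{d\lambda^2/16},\;\lambda^{-H}\right\}.
$$

The choice $\lambda=\frac12$ gives $\frac1{128}\min\{e^{d/64},2^H\}$. Other choices give the full statement (1).

**Corollary 5 (Main theorem of Weisz et al., 2021).** *Let $d\ge18$, $H\ge1$ and $0<\eta\le\frac12-\frac2{\log_2(d-1)}$. Every $\frac9{128}$-sound planner $\mathcal P$ satisfies*

$$
\mathcal C(\mathcal P,H,d)\ge\frac1{128}\min\left\{e^{(d-1)^{2\eta}/8},\;2^{-H}d^{H(\frac12-\eta)}\right\}.
$$

*Proof.* The planner is also $\frac14$-sound. Take $\lambda=2d^{\eta-1/2}$. This is at most $\frac12$, because $d^{1/2-\eta}\ge(d-1)^{2/\log_2(d-1)}=4$. Then $d\lambda^2/16=d^{2\eta}/4\ge(d-1)^{2\eta}/8$ and $\lambda^{-H}=2^{-H}d^{H(1/2-\eta)}$. ∎

### 4.1 Proof: Main ideas

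We build one MDP $M_a$ for each action $a$. All of them are realized by the same features, and in $M_a$ a sound planner has to find $a$. Queries with any other action almost always receive a default answer that is known in advance. The following standard needle-in-a-haystack argument shows that such a search is slow.

**Lemma 6.** *Let $M_0$ and $(M_a)_{a\in\mathcal A}$ be MDPs with the same states and the same $k\ge8$ actions, where $M_0$ is deterministic. Give a planner the same input in each of them. Suppose that, for every $a$:*

1. *each query to $M_a$ with an action other than $a$ is answered as in $M_0$ with probability at least $1-\varepsilon$;*
2. *on $M_a$, the planner outputs $a$ with probability at least $\frac12$.*

*Then on some $M_a$ we have $\mathbb E[N]\ge m/64$, where $m=\min\{k,1/\varepsilon\}$ and $1/0=\infty$.*

*Proof.* Call each query, and also the final output, a *move*. Every move names one action. Let $n=\lceil m/16\rceil$, and let $E_a$ be the event that $a$ is not named within the first $n$ moves. Write $\mathbb P_0$ and $\mathbb P_a$ for probabilities under $M_0$ and $M_a$. Since $n$ moves name at most $n$ actions, some $a$ has $\mathbb P_0(E_a)\ge1-n/k$.

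Fix a seed for which $E_a$ occurs on $M_0$, and run the planner on $M_a$ with that seed. The first $n$ moves are unchanged unless one of the first $n-1$ answers differs. By condition 1 and a union bound over the position of the first differing answer, this has probability at most $(n-1)\varepsilon$. Hence

$$
\mathbb P_a(E_a)\ge1-\frac1k-(n-1)\Big(\frac1k+\varepsilon\Big)\ge1-\frac18-\frac m{16}\cdot\frac2m=\frac34 .
$$

On $E_a$, either the output differs from $a$ or $N\ge n$. By condition 2, $\mathbb P_a(N\ge n)\ge\frac14$, so $\mathbb E[N]\ge n/4\ge m/64$. ∎

Only $n$ moves of the run on $M_0$ are used. Thus $M_0$ need not be realizable, and the planner need not stop on it.

### 4.2 Actions and the matrix $f$

This subsection allows any $\lambda\in(0,1)$. Put $\gamma=\lambda/(2+\lambda)$. The actions come from the greedy packing argument of coding theory (Gilbert, 1952).

**Lemma 7.** *There is a finite set $\mathcal A$ of $k\ge\max\{d-1,\;\frac12e^{(d-1)\gamma^2/2}\}$ unit vectors in $\mathbb R^{d-1}$ such that $|\langle a,b\rangle|\le\gamma$ for all distinct $a,b\in\mathcal A$.*

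*Proof.* Start from an orthonormal basis and add unit vectors for as long as the condition can be kept. The process stops because the sphere is compact. At that point every unit vector $x$ has $|\langle x,a\rangle|>\gamma$ for some $a\in\mathcal A$. Apply this to $x=\sigma/\sqrt{d-1}$. A union bound and (2) give $1\le 2ke^{-(d-1)\gamma^2/2}$. ∎

For $a,b\in\mathcal A$, define

$$
f(a,a)=1,\qquad f(a,b)=\frac12+\frac{\langle a,b\rangle}{2\gamma}\quad\text{if }a\ne b .
$$

Then $0\le f\le1$, and

$$
\mathbb I\{a=b\}+\lambda f(a,b)=\frac\lambda2+\Big(1+\frac\lambda2\Big)\langle a,b\rangle\qquad\text{for all }a,b\in\mathcal A. \tag{3}
$$

For $a\ne b$ this holds because $\lambda/(2\gamma)=1+\lambda/2$. For $a=b$ both sides equal $1+\lambda$.

### 4.3 States, transitions and rewards

A state is a pair $(h,b)$, consisting of the stage and the previous action. The initial state is $(1,\bot)$, and we set $f(\bot,a)=0$ for all $a$.

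Fix $a^\star\in\mathcal A$. In $M_{a^\star}$, playing $a$ in state $(h,b)$ with $h\in[H]$ leads to $(h+1,a)$ and pays

$$
\frac{\lambda^{h-1}}2\Big(f(b,a)+\mathbb I\{a=a^\star\}\Big). \tag{4}
$$

At stage $H$ it additionally pays $B/2$, where $B$ is a coin with law

$$
B\sim\mathrm{Ber}\big(\lambda^Hf(a,a^\star)\big). \tag{5}
$$

The states $(H+1,b)$ are absorbing and pay nothing.

The payment (4) lies in $[0,1]$. At stage $H$ it is at most $\frac12$, because $\lambda^{H-1}\le\frac12$ if $H\ge2$ and $b=\bot$ if $H=1$. So Assumption 2 holds.

### 4.4 Showing realizability

When the stage appears as a subscript, we write $b$ for the state $(h,b)$.

**Lemma 8.** *There are numbers $c_h$, depending only on $h$, $H$ and $\lambda$, such that in $M_{a^\star}$, for all $h\in[H]$, all states $(h,b)$ and all actions $a$,*

$$
q_h^\star(b,a)=\frac{\lambda^{h-1}}2\Big(f(b,a)+\mathbb I\{a=a^\star\}+\lambda f(a,a^\star)\Big)+c_{h+1}. \tag{6}
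$$

*Proof.* Start from $(h,b)$ and always play $a^\star$. At stage $h$ the bracket in (4) is at least $1$, while any other action would make it at most $1$. At every later stage the bracket equals $2$, its largest possible value. The coin also has its largest possible mean, $\lambda^H$. So this policy is optimal, and summing its rewards gives

$$
v_h^\star(b)=\frac{\lambda^{h-1}}2f(b,a^\star)+c_h,\qquad c_h=\frac{\lambda^{h-1}}2+\sum_{t=h+1}^H\lambda^{t-1}+\frac{\lambda^H}2\qquad(h\in[H]).
$$

Put $c_{H+1}=0$. The quantity $\frac12\lambda^hf(a,a^\star)+c_{h+1}$ equals $v_{h+1}^\star(a)$ when $h<H$, and equals $\mathbb E[B/2]$ when $h=H$. Adding it to (4) gives (6). ∎

Substituting (3) into (6) gives $q_h^\star(b,a)=\langle\varphi_h(b,a),\theta^\star\rangle$, where

$$
\theta^\star=(1,a^\star),\qquad
\varphi_h(b,a)=\left(\frac{\lambda^{h-1}}2\Big(f(b,a)+\frac\lambda2\Big)+c_{h+1},\;\;\frac{\lambda^{h-1}}2\Big(1+\frac\lambda2\Big)a\right)\in\mathbb R^d .
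$$

Set $\varphi_h=0$ on states of other stages. The map $\varphi$ does not involve $a^\star$, and $(M_{a^\star},\varphi)\in\mathcal M_{H,d}$ for every $a^\star$.

### 4.5 Proving Theorem 4

Call the planner at the initial state. Its input is the same for all $a^\star$, and $k\ge d-1\ge8$. We check the two conditions of Lemma 6.

Let $M_0$ be the deterministic MDP obtained by deleting the indicator in (4) and the coin (5). A query to $M_{a^\star}$ with an action $a\ne a^\star$ is answered as in $M_0$ unless a coin is tossed and shows $1$. So condition 1 holds with $\varepsilon=\lambda^H$.

By (6), $q_1^\star(\bot,a^\star)-q_1^\star(\bot,a)\ge\frac12$ for every $a\ne a^\star$. The implemented policy $\pi$ satisfies $v_1^\pi(\bot)\le\mathbb E[q_1^\star(\bot,A)]$, so soundness gives

$$
\tfrac14\ge v_1^\star(\bot)-v_1^\pi(\bot)\ge\tfrac12\,\mathbb P(A\ne a^\star).
$$

This is condition 2.

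Lemma 6 now gives $\mathcal C(\mathcal P,H,d)\ge\frac1{64}\min\{k,\lambda^{-H}\}$. Since $\gamma\ge\frac25\lambda$ and $d-1\ge\frac89d$, Lemma 7 gives $k\ge\frac12e^{16d\lambda^2/225}\ge\frac12e^{d\lambda^2/16}$. ∎

### 4.6 The discounted case

With a discount factor $\alpha$, define soundness and the query cost $\mathcal C_\alpha(\mathcal P,d)$ as in Definition 3, using discounted values. Weisz et al. (2021) obtain an $e^{\Omega(d)}$ bound for $\alpha\ge\frac23$ using random rewards. In our construction discounting supplies the decay, so neither the stages nor the coin are needed.

**Proposition 9.** *For $d\ge9$ and $0<\alpha<1$, every $\frac14$-sound planner satisfies $\mathcal C_\alpha(\mathcal P,d)\ge\frac1{128}e^{(d-1)\alpha^2/18}$. The hard MDPs have deterministic transitions, deterministic rewards and stage-independent features.*

*Proof.* Use Section 4.2 with $\lambda=\alpha$. The states are $\mathcal A\cup\{\bot\}$. Playing $a$ in state $b$ leads to $a$ and pays $\frac12(f(b,a)+\mathbb I\{a=a^\star\})\in[0,1]$. As in Lemma 8, always playing $a^\star$ maximizes every reward, so

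$$
q^\star(b,a)=\frac12\Big(f(b,a)+\mathbb I\{a=a^\star\}+\alpha f(a,a^\star)\Big)+\frac{\alpha(1+\alpha)}{2(1-\alpha)} .
$$

By (3), this is linear in $(1,a^\star)$ with coefficients that do not involve $a^\star$. Deleting the indicator from the reward gives an MDP $M_0$ for which condition 1 of Lemma 6 holds with $\varepsilon=0$. Condition 2 follows as in Section 4.5. The query cost is therefore at least $k/64$, and Lemma 7 with $\gamma\ge\alpha/3$ gives the claim. ∎

## 5 Approaching the upper bound

For fixed $H$ and $\delta$, Weisz et al. (2021) show that least-squares value iteration is $\delta$-sound with $\tilde O(d^{H+1})$ queries. The exponent of $d$ in (1) is below $H/2$. Making our coin nearly fair doubles it.

**Proposition 10.** *Under the hypotheses of Theorem 4,*

$$
\mathcal C(\mathcal P,H,d)\ge2^{-12}\min\left\{e^{d\lambda^2/16},\;\lambda^{-2H}\right\}.
$$

*In particular, if $d\ge64H\ln d$, then $\mathcal C(\mathcal P,H,d)\ge2^{-12}\left(\frac{d}{16H\ln d}\right)^H$.*

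*Proof.* Change the mean in (5) to $\frac12+\lambda^Hf(a,a^\star)$, which is at most $1$. This adds $\frac14$ to every $q_h^\star$, and we add $\frac14$ to the first feature. Assumptions 1 and 2, and condition 2 of Lemma 6, continue to hold.

Let $M_a'$ be the new $M_a$ with the indicator in (4) deleted. Let $M_0$ have no indicator and a fair coin. Write $\mathbb P_a'$ for probabilities under $M'_a$. Put $m=\min\{k,\lambda^{-2H}\}$ and $n=\lceil m/512\rceil$. With $E_a$ as in Lemma 6, choose $a$ such that

$$
\mathbb P_0(E_a)\ge1-\frac nk\ge1-\frac18-\frac1{512}.
$$

The MDPs $M_a$ and $M_a'$ agree on queries that do not name $a$, so $\mathbb P_a(E_a)=\mathbb P_a'(E_a)$.

The event $E_a$ is determined by the seed and the first $n-1$ answers. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$. By the chain rule, the relative entropy of these data under $\mathbb P_a'$ with respect to $\mathbb P_0$ is at most $4(n-1)\lambda^{2H}\le\frac1{128}$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives $\mathbb P_a(E_a)\ge\mathbb P_0(E_a)-\frac1{16}\ge\frac34$.

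As at the end of Lemma 6, $\mathbb E[N]\ge n/4\ge2^{-11}m$ on $M_a$. The first claim follows from $k\ge\frac12e^{d\lambda^2/16}$. For the second, take $\lambda^2=16H\ln d/d$. ∎

## 6 Discussion

The lower bound rests on one fact: a perturbation $I+\lambda f$ of an exponentially large identity matrix can have rank at most $d$. The identity part is paid at once, as a bonus that is hard to find. The perturbation is paid one step later, through rewards that the planner already knows and therefore cannot learn from.

The coin is needed only because stage $H$ has no later step. Some randomness is unavoidable in the fixed-horizon setting, since fully deterministic problems are then tractable (Wen and Van Roy, 2013). Proposition 9 shows that this tractability does not extend to discounted MDPs with large action sets. Amortila, Jiang and Xie (2020) observed earlier, for offline learning, that discounting can both simplify and strengthen a lower bound.

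For each fixed $H$, Proposition 10 leaves a gap of $\tilde O(d)$ to the upper bound. Like the original proof, ours needs exponentially many actions to obtain an exponential bound. We do not know whether the few-actions bound of Weisz et al. (2022) has a comparably short proof.
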